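\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\cE}{{\cal E}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cF}{{\cal F}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1.}\ }
\newcommand{\eop}{\hfill$\square$\par\medskip}

\title{\LARGE\bf Short proofs of stability of long run functionals\\
for uniformly ergodic controlled Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stettner showed that, under ergodicity assumptions uniform in the control,
invariant measures and long run functionals are stable under pointwise
convergence of stationary Markov controls. The reward is assumed bounded and
continuous in the control, and the transition probabilities are assumed to
converge in variation at each state. We prove his main theorem in a few lines,
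by starting the approximating process from the invariant measure of the limit
process. We also give elementary proofs of its risk sensitive, recurrent and
small risk versions, each under a part of the original assumptions. No Poisson
equation and no representation of the invariant measure is used.
\end{abstract}

\section{INTRODUCTION}

Let $E$ be a Polish space with Borel $\sigma$-field $\cE$, and let $P^a(x,dy)$
be a transition kernel controlled by a parameter $a$ from a compact set $U$.
Markov controls are Borel maps $v:E\to U$, and $\cU$ is the set of all of them.
For $v\in\cU$ we write $P^v(x,\cdot)=P^{v(x)}(x,\cdot)$, and $E_x^v$ is the
expectation for the canonical chain $(X_i)$ with this kernel and $X_0=x$.
Throughout, $u_n,u\in\cU$ and $u_n(x)\to u(x)$ for every $x\in E$.

For probability measures put $\|\mu-\nu\|=\sup_{B\in\cE}|\mu(B)-\nu(B)|$, and
for a bounded Borel function put $\|g\|_{sp}=\sup g-\inf g$. Then, for any
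transition kernel $Q$,
\begin{equation}\label{tv}
|\mu(g)-\nu(g)|\le\|g\|_{sp}\|\mu-\nu\|,\qquad \|\mu Q-\nu Q\|\le\|\mu-\nu\|.
\end{equation}
The first inequality comes from the Hahn decomposition, and the second is its
case $g=Q(\cdot,B)$. Our continuity assumption is
\begin{equation}\label{conv}
d_n(x):=\|P^{u_n}(x,\cdot)-P^{u}(x,\cdot)\|\to0\quad\mbox{for every }x\in E.
\end{equation}
The functions $d_n$ take values in $[0,1]$. They are Borel, because the
supremum over $B$ may be restricted to a countable algebra generating $\cE$.
The basic ergodicity assumption is that there is $\Delta<1$ such that every
$P^v$, $v\in\cU$, has an invariant probability measure $\pi^v$ with
\begin{equation}\label{erg}
\|(P^v)^k(x,\cdot)-\pi^v\|\le\Delta^k,\qquad x\in E,\ k\ge1.
\end{equation}
By \cite[Chapter V, \S5]{Doob} this holds, in particular, under
\[
(UE)\qquad \Delta:=\sup_{x,x'\in E}\ \sup_{a,a'\in U}
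\|P^a(x,\cdot)-P^{a'}(x',\cdot)\|<1 .
\]

The reward $c:E\times U\to\mathbb R$ is bounded, measurable, and continuous in
the control. Put $c_v(x)=c(x,v(x))$, so that $c_{u_n}\to c_u$ pointwise. With
$S_kf=\sum_{i=0}^{k-1}f(X_i)$, $\alpha\neq0$ and $B\in\cE$, the long run
functionals are
\begin{gather*}
J_x(v)=\liminf_{k\to\infty}\frac1kE_x^v\{S_kc_v\},\qquad
I_x^\alpha(v)=\liminf_{k\to\infty}\frac1k\ln E_x^v\{e^{\alpha S_kc_v}\},\\
\lambda_x^{v,\alpha}(B)=\liminf_{k\to\infty}\frac1{\alpha k}
\ln E_x^v\{e^{\alpha S_k1_B}\}.
\end{gather*}
An affine change of $c$ changes $J$ and $I$ affinely and rescales $\alpha$, so
we may assume $0\le c\le1$. We denote by $\cF$ the set of Borel functions
$E\to[0,1]$.

Stettner \cite{S1} asked when the following limits hold, and gave sufficient
conditions for each.

\medskip
\noindent{\bf Problem 1.} $\|\pi^{u_n}-\pi^u\|\to0$.

\noindent{\bf Problem 2.} $J_x(u_n)\to J_x(u)$.

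\noindent{\bf Problem 3.}
$\sup_{B\in\cE}|\lambda_x^{u_n,\alpha}(B)-\lambda_x^{u,\alpha}(B)|\to0$.

\noindent{\bf Problem 4.} $I_x^\alpha(u_n)\to I_x^\alpha(u)$.

\noindent{\bf Problem 5.}
$\sup_{B\in\cE}|\lambda_x^{u,\alpha}(B)-\pi^u(B)|\to0$ when $\alpha\to0$.

\noindent{\bf Problem 6.} $\alpha_n^{-1}I_x^{\alpha_n}(u_n)\to J_x(u)$ when
$0\ne\alpha_n\to0$.
\medskip

His main theorem, \cite[Theorem 1]{S1}, solves Problems 1 and 2 under
(\ref{conv}) and (\ref{erg}). It is our Theorem 1. The proof in \cite{S1} first
shows, by induction and a discretization of the integrands, that every iterate
$(P^{u_n})^k(x,\cdot)$ converges. The risk sensitive results there rest on the
multiplicative Poisson equation, which is solved by entropy duality and a span
norm contraction. The later extensions to continuous time \cite{S2} and to
nonhomogeneous processes \cite{S3} keep both the induction and the Poisson
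equation.

Our proof of Theorem 1 never compares the iterates of two kernels. It observes
that $\pi^u$ is almost invariant for $P^{u_n}$, and that under (\ref{erg}) an
almost invariant measure is close to the invariant one. This is the whole of
Section 2. The later sections recover the other stability theorems of
\cite{S1}, as shown in the table. There (ME) says that the $m$-step transition
probabilities from different states are uniformly comparable. Conditions (PR)
and (ER) say that a ball is reached in uniformly bounded mean time and that a
chain embedded in it is uniformly ergodic. Conditions (EC) and (EC1) bound,
respectively, the second and the first moment of a cycle of that chain.

\begin{center}\small
\begin{tabular}{c|ll|ll}
Problems & in \cite{S1} & assumptions & here & assumptions\\ \hline
1, 2 & Thm 1 & (\ref{conv}), (\ref{erg}) & Thm 1 & the same\\
3, 4 & Thm 3 & (\ref{conv}), (UE), (ME) & Thm 2 & (\ref{conv}), (ME)\\
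1, 2 & Thm 4 & (\ref{conv}), (EC), (ER), (PR) & Thm 3 &
 (\ref{conv}), (EC1), (ER), (PR)\\
5 & Thm 5 & (UE), (ME) & Thm 4 & either (\ref{erg}) or (EC1), (ER), (PR)\\
6 & Thm 6 & (\ref{conv}), (UE), (ME) & Thm 5 &
 (\ref{conv}) and those of our Thm 4
\end{tabular}
\end{center}

The ingredients are classical, and our contribution is to show that they
suffice. Applying the perturbation only to the unperturbed invariant measure is
the idea of Schweitzer's identity \cite{Sch}. For finite chains that identity
gives bounds in terms of the averaged one step error, see
\cite[Lemma 3]{ZR}. Theorem 1 could be reached in this way too, after
constructing and bounding the fundamental operator of $P^{u_n}$, a step we do
not need. Splitting an error into $k$ one step errors and a mixing term is done
in \cite{Mit} and in \cite[Theorem 4.2]{SLY}, with one step errors small
uniformly in $x$, which (\ref{conv}) does not provide. The paper \cite{SLY}
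also proves convergence of average costs along quantized controls, under
setwise continuity and ergodicity assumptions. Our Lemma 1 is the usual
subadditivity argument, and the ratio bound behind Lemma 2 is standard for
Feynman--Kac semigroups \cite{DM}. Proposition 2 is the familiar exchange of
kernels one at a time. Shifting a time average by a random time, as in
Proposition 3, underlies shift-coupling \cite{AT} and the bounds of Lov\'asz
and Winkler on Ces\`aro mixing (see \cite{PS}). The use of Hoeffding's lemma in
Section 5 is taken from \cite{S1}. Everything we need from these sources is
proved below.

\section{Average reward in the uniformly ergodic case}

We first bound how far $P^{u_n}$ can move an invariant measure of $P^u$.

\head{Proposition 1} {\it If $\pi$ is an invariant probability measure for
$P^u$, then $\|\pi(P^{u_n})^k-\pi\|\le k\,\pi(d_n)$ for every $k\ge0$.}

\head{Proof} Let $Q=P^{u_n}$. By invariance,
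$\|\pi Q-\pi\|=\|\pi Q-\pi P^u\|\le\pi(d_n)$. By (\ref{tv}) it follows that
$\|\pi Q^{i+1}-\pi Q^i\|\le\pi(d_n)$ for every $i$. Sum over $i<k$. \eop

This already gives the main theorem.

\head{Theorem 1} {\it Under (\ref{conv}) and (\ref{erg}) we have
$\|\pi^{u_n}-\pi^u\|\to0$ and, for every $x\in E$,
\[
J_x(u_n)=\pi^{u_n}(c_{u_n})\to\pi^u(c_u)=J_x(u).
\]}

\head{Proof} Integrating (\ref{erg}) for $v=u_n$ with respect to $\pi^u$ gives
$\|\pi^u(P^{u_n})^k-\pi^{u_n}\|\le\Delta^k$. Hence, by Proposition 1,
\begin{equation}\label{main}
\|\pi^{u_n}-\pi^u\|\le k\,\pi^u(d_n)+\Delta^k .
\end{equation}
By dominated convergence $\pi^u(d_n)\to0$, so the first claim follows on
letting $n\to\infty$ and then $k\to\infty$. Next, (\ref{erg}) gives
$E_x^v\{c_v(X_k)\}\to\pi^v(c_v)$, so that $J_x(v)=\pi^v(c_v)$. Finally, by
(\ref{tv}) and dominated convergence (as in \cite[Lemma 2]{S2}),
\begin{equation}\label{rew}
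|\pi^{u_n}(c_{u_n})-\pi^u(c_u)|\le\|\pi^{u_n}-\pi^u\|
+\pi^u(|c_{u_n}-c_u|)\to0 .
\end{equation}
\eop

\head{Remark 1} {\it Suppose that the right side of (\ref{erg}) is replaced by
$\Delta^kV(x)$, with a finite Borel function $V$ independent of the control, as
in \cite[Remark 1]{S1}. The last term of (\ref{main}) then becomes
$\pi^u(\min\{1,\Delta^kV\})$. This still tends to $0$, so Theorem 1 holds with
the same proof.}

\section{Risk sensitive functionals}

The only ergodicity assumption used in this section is
\[
(ME)\qquad (P^v)^m(x,B)\le K\,(P^v)^m(x',B)
\quad\mbox{for all }v\in\cU,\ x,x'\in E,\ B\in\cE,
\]
where the integer $m\ge1$ and the constant $K<\infty$ are fixed. For $f\in\cF$
and $\alpha\ne0$ let
\[
Z_k(x)=E_x^v\{e^{\alpha S_kf}\},\qquad
W_k^{v,\alpha}(x,f)=\frac1{\alpha k}\ln Z_k(x)\in[0,1].
\]
We write $W_k(x)$ when $v,\alpha,f$ are fixed. For either sign of $\alpha$, the
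numbers $\lambda_x^{v,\alpha}(B)$ and $\alpha^{-1}I_x^\alpha(v)$ are limit
points of the sequence $(W_k(x))$, with $f=1_B$ and $f=c_v$ respectively. The
next lemma, which does not need (ME), locates all limit points from a single
finite horizon.

\head{Lemma 1} {\it For every $x\in E$ and $k\ge1$, all limit points of
$(W_j(x))_{j\ge1}$ lie in $[\inf_EW_k,\ \sup_EW_k]$.}

\head{Proof} By the Markov property,
$Z_{j+k}(x)=E_x^v\{e^{\alpha S_jf}Z_k(X_j)\}$, so $Z_{j+k}(x)/Z_j(x)$ lies
between $\inf Z_k$ and $\sup Z_k$. As $t\mapsto\alpha^{-1}\ln t$ is monotone,
\[
k\inf W_k\le(j+k)W_{j+k}(x)-jW_j(x)\le k\sup W_k .
\]
For $j=qk+r$ with $1\le r\le k$ we thus get
$qk\inf W_k\le jW_j(x)\le qk\sup W_k+k$. Divide by $j$ and let $j\to\infty$.
\eop

Let $\theta_s$ be the shift of the path by $s$ steps. For $f\in\cF$ we have
\begin{equation}\label{shift}
|S_kf-(S_kf)\circ\theta_s|=|S_sf-(S_sf)\circ\theta_k|\le s ,
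\end{equation}
since both sums in the middle lie in $[0,s]$. Under (ME) this makes the
interval of Lemma 1 short.

\head{Lemma 2} {\it Under (ME), for $v\in\cU$, $f\in\cF$ and $\alpha\ne0$, the
limit $\lambda^{v,\alpha}(f)=\lim_jW_j^{v,\alpha}(x,f)$ exists and does not
depend on $x$. With $C=2m+|\alpha|^{-1}\ln K$,
\begin{equation}\label{hor}
|\lambda^{v,\alpha}(f)-W_k^{v,\alpha}(x,f)|\le C/k,\qquad x\in E,\ k\ge1 .
\end{equation}}

\head{Proof} We have $E_x^v\{e^{\alpha(S_kf)\circ\theta_m}\}=(P^v)^mZ_k(x)$.
Using (\ref{shift}), then (ME), then (\ref{shift}) again,
\[
Z_k(x)\le e^{|\alpha|m}(P^v)^mZ_k(x)\le Ke^{|\alpha|m}(P^v)^mZ_k(x')
\le Ke^{2|\alpha|m}Z_k(x').
\]
Hence $\|W_k\|_{sp}\le C/k$ for every $k$, and all claims follow from Lemma 1.
\eop

It remains to compare two controls over a finite horizon.

\head{Proposition 2} {\it If $G$ is a Borel function of $(X_0,\ldots,X_{k-1})$
with values in $[0,1]$, then
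$|E_x^{u_n}\{G\}-E_x^u\{G\}|\le E_x^u\{S_kd_n\}$.}

\head{Proof} For $0\le j\le k-1$ let $a_j$ be the expectation of $G$ when the
first $j$ transitions follow $P^u$ and the remaining ones follow $P^{u_n}$. Thus
$a_0=E_x^{u_n}\{G\}$ and $a_{k-1}=E_x^u\{G\}$. In both $a_j$ and $a_{j+1}$ the
path $(X_0,\ldots,X_j)$ is generated by $P^u$. Given this path, one and the
same $[0,1]$-valued function of $X_{j+1}$ is integrated, against
$P^{u_n}(X_j,\cdot)$ in $a_j$ and against $P^u(X_j,\cdot)$ in $a_{j+1}$. By
(\ref{tv}), $|a_{j+1}-a_j|\le E_x^u\{d_n(X_j)\}$. Sum over $j$. \eop

\head{Theorem 2} {\it Under (\ref{conv}) and (ME), for every $x\in E$ and
$\alpha\ne0$,
\[
\sup_{B\in\cE}|\lambda_x^{u_n,\alpha}(B)-\lambda_x^{u,\alpha}(B)|\to0
\qquad\mbox{and}\qquad I_x^\alpha(u_n)\to I_x^\alpha(u).
\]}

\head{Proof} For $f\in\cF$ let $G_f=\exp(\alpha S_kf-k\max\{\alpha,0\})$. Its
values lie in $[e^{-|\alpha|k},1]$, where the logarithm has Lipschitz constant
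$e^{|\alpha|k}$. The exponent is nonpositive, so
$|G_g-G_f|\le|\alpha|S_k|g-f|$ for $f,g\in\cF$. By (\ref{hor}) and
Proposition 2,
\begin{align*}
|\lambda^{u_n,\alpha}(g)-\lambda^{u,\alpha}(f)|
&\le\frac{2C}k+\frac1{|\alpha|k}
\left|\ln E_x^{u_n}\{G_g\}-\ln E_x^u\{G_f\}\right|\\
&\le\frac{2C}k+\frac{e^{|\alpha|k}}{|\alpha|k}\,
E_x^u\left\{S_kd_n+|\alpha|S_k|g-f|\right\}.
\end{align*}
Take either $g=f=1_B$, in which case the bound does not depend on $B$, or
$g=c_{u_n}$ and $f=c_u$. In both cases the last expectation tends to $0$ as
$n\to\infty$, by dominated convergence. Then let $k\to\infty$. \eop

\head{Remark 2} {\it Of the two assumptions (UE) and (ME) in
\cite[Theorem 3]{S1}, the first is therefore not needed. The second cannot
simply be omitted. Let $E=\{1,2,\ldots\}$ and $U=\{0,1\}$, and let $\nu$ be a
probability measure charging every point. Put $P^0(x,\cdot)=\nu$,
$P^1(x,\cdot)=(\delta_x+\nu)/2$, $u_n=1_{\{n\}}$ and $u\equiv0$. Then (UE) and
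(\ref{conv}) hold. Under $u_n$ the chain can jump to $n$, and then stays there
with probability at least $1/2$ at each step. So for $\alpha>\ln2$ we have
$\lambda_x^{u_n,\alpha}(\{n\})\ge1-\alpha^{-1}\ln2>0$, whereas
$\lambda_x^{u,\alpha}(\{n\})=\alpha^{-1}\ln(1+(e^\alpha-1)\nu(\{n\}))\to0$.}

\section{Average reward under recurrence assumptions}

We take the setting of \cite[Section IV]{S1}. Fix concentric balls
$R\subset R_1$. Let $D_B=\inf\{i\ge0:X_i\in B\}$, and let
$\tau_R=D_{R_1^c}+D_R\circ\theta_{D_{R_1^c}}$ be the time of the first visit to
$R$ after leaving $R_1$. For $x\in R$ let $\Pi^v(x,\cdot)$ be the law of
$X_{\tau_R}$ under the control $v$, starting from $x$. The assumptions are
\begin{align*}
(EC1)\qquad&M:=\sup_{v\in\cU}\sup_{x\in R}E_x^v\{\tau_R\}<\infty,\\
(ER)\qquad&\Delta_R:=\sup_{v\in\cU}\sup_{x,x'\in R}
\|\Pi^v(x,\cdot)-\Pi^v(x',\cdot)\|<1,\\
(PR)\qquad&M':=\sup_{v\in\cU}\sup_{x\in E}E_x^v\{D_R\}<\infty .
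\end{align*}
Condition (EC) of \cite{S1} has $\tau_R^2$ in place of $\tau_R$, and so implies
(EC1). We show that the averages $A_k^v=\frac1k\sum_{i=0}^{k-1}(P^v)^i$ satisfy
a substitute for (\ref{erg}). The argument of Section 2 then applies again.

\head{Proposition 3} {\it Under (EC1), (ER) and (PR), every $P^v$ has a unique
invariant probability measure $\pi^v$. With $L=2M'+2M/(1-\Delta_R)$, for every
probability measure $\mu$ on $E$,
\begin{equation}\label{ces}
\|\mu A_k^v-\pi^v\|\le L/k,\qquad v\in\cU,\ k\ge1 .
\end{equation}}

\head{Proof} Fix $v$ and write $A_k=A_k^v$. For $f\in\cF$ let
$h(x)=E_x^v\{S_kf\}=kA_kf(x)$. For a stopping time $\sigma$ with finite mean,
(\ref{shift}) and the strong Markov property give
\[
|h(x)-E_x^v\{h(X_\sigma)\}|\le E_x^v\{\sigma\}.
\]
Let $\omega=\sup_Rh-\inf_Rh\le k$. The choice $\sigma=\tau_R$, with (ER) and
(\ref{tv}), gives $\omega\le2M+\Delta_R\,\omega$. The choice $\sigma=D_R$ then
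gives $\|h\|_{sp}\le2M'+\omega\le L$. Therefore
\begin{equation}\label{two}
\|\mu A_k-\nu A_k\|\le L/k\quad\mbox{for all probability measures }\mu,\nu .
\end{equation}
Comparing $\mu A_k$ and $\mu A_l$ with $\mu A_lA_k=\mu A_kA_l$, we get
$\|\mu A_k-\mu A_l\|\le L/k+L/l$. So, for a fixed $\mu$, the sequence $\mu A_k$
converges in variation to a probability measure $\pi^v$. This measure is
invariant because $\|\mu A_kP^v-\mu A_k\|\le1/k$. Taking $\nu=\pi^v$ in
(\ref{two}) gives (\ref{ces}) for every $\mu$, and (\ref{ces}) applied to an
invariant $\mu$ gives uniqueness. \eop

\head{Theorem 3} {\it Under (\ref{conv}), (EC1), (ER) and (PR) we have
$\|\pi^{u_n}-\pi^u\|\to0$ and $J_x(u_n)\to J_x(u)=\pi^u(c_u)$ for every
$x\in E$.}

\head{Proof} Averaging the bounds of Proposition 1 gives
$\|\pi^uA_k^{u_n}-\pi^u\|\le k\,\pi^u(d_n)$. With (\ref{ces}) this yields
\[
\|\pi^{u_n}-\pi^u\|\le k\,\pi^u(d_n)+L/k .
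\]
Let $n\to\infty$ and then $k\to\infty$. By (\ref{ces}) we have
$J_x(v)=\lim_kA_k^vc_v(x)=\pi^v(c_v)$, and (\ref{rew}) finishes the proof. \eop

\section{Small risk asymptotics}

Estimate (\ref{ces}) also holds under (\ref{erg}), with $L=1/(1-\Delta)$, by
summing a geometric series. Together with Lemma 1 it settles Problem 5, and
(ME) plays no role.

\head{Theorem 4} {\it Assume either (\ref{erg}), or (EC1), (ER) and (PR). Let
$v\in\cU$, $f\in\cF$, $x\in E$ and $\alpha\ne0$. Every limit point $\lambda$ of
$(W_j^{v,\alpha}(x,f))_{j\ge1}$ satisfies
\begin{equation}\label{small}
|\lambda-\pi^v(f)|\le\frac Lk+\frac{|\alpha|k}8,\qquad k\ge1 .
\end{equation}
In particular,
$\sup_{x\in E}\sup_{v\in\cU}\sup_{B\in\cE}
|\lambda_x^{v,\alpha}(B)-\pi^v(B)|\to0$ as $\alpha\to0$.}

\head{Proof} For $y\in E$ let $\varphi(t)=\ln E_y^v\{e^{tS_kf}\}$. Then
$\varphi(0)=0$ and $\varphi'(0)=kA_k^vf(y)$. Moreover $\varphi''(t)$ is the
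variance of $S_kf\in[0,k]$ under the law with density $e^{tS_kf-\varphi(t)}$,
so $0\le\varphi''\le k^2/4$. Taylor's formula now gives Hoeffding's bound
\cite{H}
\[
|W_k(y)-A_k^vf(y)|\le|\alpha|k/8 .
\]
By (\ref{ces}), every value of $W_k$ is thus within $L/k+|\alpha|k/8$ of
$\pi^v(f)$, and Lemma 1 gives (\ref{small}). For the last claim take $f=1_B$,
let $\alpha\to0$ and then $k\to\infty$. \eop

Problem 6 is a direct consequence.

\head{Theorem 5} {\it Assume (\ref{conv}), and either (\ref{erg}), or (EC1),
(ER) and (PR). If $0\ne\alpha_n\to0$, then
$\alpha_n^{-1}I_x^{\alpha_n}(u_n)\to J_x(u)$ for every $x\in E$.}

\head{Proof} By (\ref{small}) with $v=u_n$ and $f=c_{u_n}$, we have
$|\alpha_n^{-1}I_x^{\alpha_n}(u_n)-J_x(u_n)|\le L/k+|\alpha_n|k/8$ for every
$k$, so this difference tends to $0$. By Theorem 1 or Theorem 3,
$J_x(u_n)\to J_x(u)$. \eop

\section{CONCLUSIONS}

Under (\ref{conv}) and (\ref{erg}), stability of invariant measures and of the
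average reward reduces to inequality (\ref{main}). Pointwise convergence of the
kernels is enough because the one step error is integrated only against a law
belonging to the limit control, which does not change with $n$. Under (ME), or
under (EC1), (ER) and (PR), the elementary bound (\ref{shift}) reduces the long
run problem to a finite horizon, where the same observation applies. The
contraction result \cite[Theorem 2]{S1}, which produces solutions of the
multiplicative Poisson equation, is neither used nor reproved here.

\end{document}
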